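\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,stmaryrd}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\ind}[1]{\llbracket#1\rrbracket}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\lr}{\hat{\eta}}
\newcommand{\vt}{\vartheta}
\newcommand{\comp}{\tilde{\pi}}
\newcommand{\few}{\textsc{Few}}
\newcommand{\fewer}{\textsc{Fewer}}
\newcommand{\hedge}{\textsc{Hedge}}
\newcommand{\expf}{\textsc{Exp4}}
\newcommand{\query}{\textsc{Query}}
\newcommand{\update}{\textsc{Update}}

\title{A Short Proof of Fairness with Exponential Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

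\begin{document}
\maketitle

\begin{abstract}
To prevent discrimination in sequential decisions, Pasteris, Hicks and Mavroudis designed \few, a contextual bandit meta-algorithm whose policies always have exact statistical parity and whose regret bound is of the same order as that of \expf. We prove their theorem in about a page, for the unmodified algorithm and with no extra assumptions. Their convex objective function and its sub-gradients are not needed. The usual analysis of \expf\ goes through once we have a closed form for the policy and one linear identity. The proof also shows that three components of \few\ can be deleted. The resulting algorithm removes the dependence on the number of classes from their bound for fair classification.
\end{abstract}

\section{Introduction}

When decisions are made about people, we may be obliged to make each decision equally often in every protected group. This obligation is called \emph{statistical parity}. If $c$ is the protected characteristic of a random member of the population and $a$ is the action taken for them, it asks that for each action $b$ the quantity:
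\[
\mathbb{P}[a=b\,|\,c=d]
\]
does not depend on $d$.

Without this constraint, adversarial online learning is handled by \hedge\ \cite{FS} when all losses are observed, and by \expf\ \cite{ACFS} when only the loss of the chosen action is. Pasteris, Hicks and Mavroudis \cite{PHM} showed that parity can be enforced exactly, on every trial, without changing the order of the \expf\ bound relative to fair comparators. Their meta-algorithm \few\ runs one instance of \hedge\ per group, repairs the resulting \emph{raw policy} to make it fair, and charges the instances for the repair. The only earlier proof of this theorem that we know is theirs, which is a chain of seventeen lemmas. Our numbering and comparisons refer to the arXiv text \cite{PHM}, not to the conference version \cite{PHM25}.

In this paper we give a direct proof, which removes three parts of that argument.
\begin{itemize}
\item \emph{The convex analysis.} The original defines a non-smooth convex objective, compares it with the losses of the learner and the comparator, finds a sub-gradient at every point, and transfers the sub-gradient inequality from policies to experts (Lemmas C.6--C.11). We form no objective. We read the update as that of \expf\ plus a \emph{toll} on each expert. One linear identity shows that a fair comparator pays no toll, whilst the raw policy pays exactly the mass added in its repair.
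\item \emph{The two-stage analysis of the policy.} The original verifies parity for each of two stages of the repair and then bounds the distance moved (Lemmas C.2--C.5). We observe that the first stage adds the same total mass to every group. The second stage therefore adds a constant, and parity can be read off from a closed form.
\item \emph{The second-moment calculation for the constraints.} The original expands and bounds nested sums over groups, experts, contexts and actions (Lemmas C.12--C.13). We count instead: tolls lie in $[-1,1]$ and at most $2K$ groups pay any, where $K$ is the number of actions.
\end{itemize}
What the two proofs share is the standard analysis of \expf, which we include in full. The whole proof consists of Section \ref{sec:alg} and Appendices \ref{pf:policy}--\ref{pf:hedge}. It quotes no result from \cite{PHM}.

As a by-product, Section \ref{sec:fewer} gives a smaller meta-algorithm, \fewer, whose full-information regret bound does not depend on $K$. This saves a factor $\sqrt{K}$ in the classification bound of \cite{PHM}. Nothing in the main proof depends on that section. Appendix \ref{sec:related} records the origins of the ideas that we use.

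\section{Notation}

We write $[T]:=\{1,\dots,T\}$, and $\Delta_{\mathcal{B}}$ for the probability distributions on a finite set $\mathcal{B}$. The indicator of a statement $P$ is $\ind{P}$. The symbol $\circ$ marks a free argument, so that $f(z,\circ)$ is the map $z'\mapsto f(z,z')$. For real functions $f,g$ on the same finite set we write $f\cdot g:=\sum_z f(z)g(z)$. Squares of functions, and inequalities between functions, are pointwise.

\section{Fundamental Concepts}

This section recalls the framework of \cite{PHM}.

\subsection{Statistical Parity}

Fix finite sets $\cC$ of \emph{protected characteristics} (or groups), $\cX$ of \emph{contexts} and $\cA$ of \emph{actions}, and let $M:=|\cC|$ and $K:=|\cA|$. A \emph{target} $\mu$ gives each group $c$ a distribution $\mu(c,\circ)\in\Delta_\cX$. A \emph{policy} $\pi$ gives each pair $(c,x)$ a distribution $\pi(c,x,\circ)\in\Delta_\cA$. The \emph{rate} of action $a$ in group $c$ is:
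\[
\pi^{\mu}(c,a):=\sum_{x\in\cX}\mu(c,x)\pi(c,x,a)
\]
so that $\pi^\mu(c,\circ)\in\Delta_\cA$. A policy has \emph{statistical parity}, or is \emph{fair}, when its rates do not depend on $c$. The set of such policies is denoted by $\cF(\mu)$.

\subsection{Experts and the Inductive Bias}

An \emph{expert} is an element of $\cH:=\cA^\cX$, and an \emph{inductive bias} is a distribution $\vt\in\Delta_\cH$. For a policy $\pi$, let $\cE(\pi)$ consist of those $\theta:\cC\times\cH\to[0,1]$ which satisfy, for all $(c,x,a)$:
\begin{equation}\label{eq:rep}
\sum_{e\in\cH}\ind{e(x)=a}\,\theta(c,e)=\pi(c,x,a)
\end{equation}
Summing over $a$ shows that $\theta(c,\circ)\in\Delta_\cH$. Once $\vt$ and some $\vt^*\in\cE(\pi)$ have been named, we write:
\[
\Phi:=\sum_{c\in\cC}\sum_{e\in\cH}\vt^*(c,e)\ln\frac{\vt^*(c,e)}{\vt(e)}
\]
where terms with $\vt^*(c,e)=0$ are omitted. We take $\Phi$ to be finite, since otherwise our bounds are trivial.

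\subsection{Hedge}

A \emph{base algorithm} with inductive bias $\vt$ and learning rate $\lr>0$ is any implementation of the following two operations on a distribution in $\Delta_\cH$ that starts at $\vt$.
\begin{itemize}
\item $\query(x)$ returns the law of $e(x)$ when $e$ is drawn from the current distribution.
\item $\update(x,\ell)$, for $\ell\in\mathbb{R}^\cA$, multiplies the weight of each expert $e$ by $\exp(-\lr\ell(e(x)))$ and renormalises.
\end{itemize}

\section{Main Results}

\subsection{Fair Bandits}

Nature secretly fixes, for each $t\in[T]$, a target $\mu_t$, a pair $(c_t,x_t)\in\cC\times\cX$ and a loss $\ell_t\in[0,1]^\cA$. Trial $t$ then has three steps:
\begin{enumerate}
\item Learner sees $\mu_t$ and commits, implicitly, to a policy $\pi_t\in\cF(\mu_t)$.
\item Learner sees $(c_t,x_t)$ and draws $a_t$ from $p_t:=\pi_t(c_t,x_t,\circ)$.
\item Learner sees $\ell_t(a_t)$. (With \emph{full information} it sees all of $\ell_t$.)
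\end{enumerate}
For a comparator policy $\comp$ let $\tilde p_t:=\comp(c_t,x_t,\circ)$. The \emph{regret} is:
\[
R(\comp):=\E\Big[\sum_{t\in[T]}(p_t-\tilde p_t)\cdot\ell_t\Big]
\]
Let $\cG_t(c)$ be the support of $\mu_t(c,\circ)$. As in \cite{PHM} we suppose that $x_t\in\cG_t(c_t)$. If this fails, add $x_t$ to that set; no proof is affected.

The following is Theorem 4.1 of \cite{PHM}, with an explicit constant.

\begin{theorem}\label{thm:main}
Let $\eta>0$, and run \few\ on a base algorithm with inductive bias $\vt$ and learning rate $\lr:=\eta/\sqrt{KT}$. Then $\pi_t\in\cF(\mu_t)$ on every trial, and for all $\comp\in\bigcap_{t\in[T]}\cF(\mu_t)$ and $\vt^*\in\cE(\comp)$:
\[
R(\comp)\leq\left(6\eta+\frac{\Phi}{\eta}\right)\sqrt{KT}
\]
Up to constant factors, trial $t$ takes the time of calling $\query(x)$ for all $c\in\cC$ and $x\in\cG_t(c)$ and then $\update(x,\circ)$ for the same pairs, and the space used is that of $M$ instances of the base algorithm.
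\end{theorem}

For the smaller meta-algorithm we obtain the following.

\begin{theorem}\label{thm:fewer}
For every $\lr>0$, \fewer\ has the fairness, time and space guarantees of Theorem \ref{thm:main}, and for the same $\comp$ and $\vt^*$:
\[
R(\comp)\leq\frac{\Phi}{\lr}+\frac{V+3}{2}\,\lr T
\]
where $V:=K$ with bandit feedback and $V:=1$ with full information.
\end{theorem}

\subsection{Fair Classification}

Here we know a target $\mu$, receive $T$ independent samples of a random triple $(c,x,\ell)\in\cC\times\cX\times[0,1]^\cA$, and must output some $\pi\in\cF(\mu)$. The \emph{generalisation regret} $R^\dag(\comp)$ is the mean of $(\pi(c,x,\circ)-\comp(c,x,\circ))\cdot\ell$ over a fresh triple. Theorem 4.2 of \cite{PHM} bounds its expectation by $\tilde{\mathcal{O}}(\sqrt{\Phi K/T})$.

\begin{theorem}\label{thm:batch}
Let $J:=2+\lfloor\log_2\sqrt{T}\rfloor$. From $J$ runs of \fewer\ with inductive bias $\vt$ we can construct $\pi\in\cF(\mu)$ such that for all $\comp\in\cF(\mu)$ and $\vt^*\in\cE(\comp)$:
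\[
\E[R^\dag(\comp)]\leq\frac{5\sqrt{\max\{1,\Phi\}}+\sqrt{2\ln J}}{\sqrt{T}}
\]
\end{theorem}

\section{The Meta-Algorithm}\label{sec:alg}

We now recall \few\ and prove Theorem \ref{thm:main}, keeping $\comp$ and $\vt^*$ as in its statement. The three lemmas below each take a few lines, and are proved in Appendix \ref{sec:proofs}.

\subsection{Definitions}

Each group $c$ has its own instance of the base algorithm, whose distribution at the start of trial $t$ is $\vt_t(c,\circ)$. Let $\xi_t(c,x,\circ)$ be the answer of this instance to $\query(x)$. Then $\xi_t$ is a policy, the \emph{raw policy}, and $\vt_t\in\cE(\xi_t)$. Let $\omega_t:=\xi_t^{\mu_t}$ be its rates. For each action $a$, choose groups $\kappa_t(a)$ and $\kappa'_t(a)$ that respectively maximise and minimise $\omega_t(\circ,a)$, and define:
\[
\delta_t(c,a):=\omega_t(\kappa_t(a),a)-\omega_t(c,a)
\qquad;\qquad
\beta_t:=\sum_{a\in\cA}\big(\omega_t(\kappa_t(a),a)-\omega_t(\kappa'_t(a),a)\big)
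\]

\subsection{The Construction of the Policy}

\few\ forms its policy in two stages:
\[
\psi_t(c,x,a):=\frac{\xi_t(c,x,a)+\delta_t(c,a)}{1+\beta_t}
\qquad;\qquad
\pi_t(c,x,a):=\psi_t(c,x,a)+\frac1K\Big(1-\sum_{b\in\cA}\psi_t(c,x,b)\Big)
\]

\begin{lemma}\label{lem:policy}
We have $\pi_t\in\cF(\mu_t)$ and $\xi_t\leq(1+\beta_t)\pi_t$.
\end{lemma}

\subsection{The Update}

Define:
\[
\gamma_t:=\ind{\beta_t\leq1}
\quad;\quad
L_t:=\gamma_t\frac{\ell_t(a_t)}{p_t(a_t)}
\quad;\quad
s_t(c,a):=\ind{c=\kappa_t(a)}-\ind{c=\kappa'_t(a)}
\]
For each $c\in\cC$ and $x\in\cG_t(c)$, \few\ calls $\update(x,\lambda_t(c,x,\circ))$ on instance $c$, where:
\[
\lambda_t(c,x,a):=\ind{(c,x,a)=(c_t,x_t,a_t)}L_t+\mu_t(c,x)s_t(c,a)
\]
The exponents of successive calls add, so for each $c$ we have:
\begin{equation}\label{eq:update}
\vt_{t+1}(c,e)\propto\vt_t(c,e)\exp(-\lr\nu_t(c,e))
\end{equation}
where $\nu_t:=y_t+\tau_t$ is the sum of an \expf\ loss estimate and a \emph{toll}:
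\[
y_t(c,e):=\ind{c=c_t}\ind{e(x_t)=a_t}L_t
\qquad;\qquad
\tau_t(c,e):=\sum_{x\in\cX}\mu_t(c,x)s_t(c,e(x))
\]
The fairness of the comparator is used only in the next lemma.

\begin{lemma}\label{lem:toll}
We have $\vt_t\cdot\tau_t=\beta_t$ and $\vt^*\cdot\tau_t=0$. Also $|\tau_t|\leq1$ and $\vt_t\cdot\tau_t^2\leq2K$.
\end{lemma}

The last lemma is the standard bound for exponential weights, summed over the instances.

\begin{lemma}\label{lem:hedge}
Suppose that $\vt_1(c,\circ)=\vt$ for all $c$, and that Equation \eqref{eq:update} holds for any functions $\nu_t$ with $\lr\nu_t\geq-1$. Then:
\[
\sum_{t\in[T]}(\vt_t-\vt^*)\cdot\nu_t\leq\frac{\Phi}{\lr}+\lr\sum_{t\in[T]}\vt_t\cdot\nu_t^2
\]
If every $\nu_t$ is non-negative then the last term can be halved.
\end{lemma}

\subsection{Results}\label{sec:results}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Fairness is given by Lemma \ref{lem:policy}. The claimed regret bound equals $\Phi/\lr+6\lr KT$. Since $R(\comp)\leq T$ we may assume that $\lr\leq1$. Then $\lr\nu_t\geq-1$, so Lemma \ref{lem:hedge} applies.

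Let $\E_t$ denote expectation given $a_1,\dots,a_{t-1}$, and let $q_t:=\xi_t(c_t,x_t,\circ)$. By Lemma \ref{lem:policy} the function $(1+\beta_t)p_t-q_t$ is non-negative. It sums to $\beta_t$, so $p_t\cdot\ell_t\leq(1+\beta_t)\,p_t\cdot\ell_t\leq q_t\cdot\ell_t+\beta_t$. Using this when $\beta_t\leq1$, and $p_t\cdot\ell_t\leq1$ otherwise, we have:
\begin{equation}\label{eq:loss}
p_t\cdot\ell_t\leq\gamma_t\,q_t\cdot\ell_t+\beta_t
\end{equation}
The same non-negativity gives $\gamma_tq_t\leq2p_t$. In particular $\gamma_tq_t$ vanishes wherever $p_t$ does. So, by Equation \eqref{eq:rep} and since $a_t$ is drawn from $p_t$:
\begin{equation}\label{eq:exp4}
\begin{aligned}
\E_t[\vt_t\cdot y_t]&=\E_t[q_t(a_t)L_t]=\gamma_t\,q_t\cdot\ell_t\\
\E_t[\vt^*\cdot y_t]&=\E_t[\tilde p_t(a_t)L_t]\leq\tilde p_t\cdot\ell_t\\
\E_t[\vt_t\cdot y_t^2]&=\E_t[q_t(a_t)L_t^2]\leq\E_t[2/p_t(a_t)]\leq2K
\end{aligned}
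\end{equation}
Now add the toll. Lemma \ref{lem:toll} gives $\nu_t^2\leq y_t^2+2y_t+\tau_t^2$ and, with Equations \eqref{eq:loss} and \eqref{eq:exp4}:
\begin{gather*}
\E_t[(\vt_t-\vt^*)\cdot\nu_t]\geq\gamma_t\,q_t\cdot\ell_t+\beta_t-\tilde p_t\cdot\ell_t\geq(p_t-\tilde p_t)\cdot\ell_t\\
\E_t[\vt_t\cdot\nu_t^2]\leq2K+2+2K\leq6K
\end{gather*}
Taking expectations in Lemma \ref{lem:hedge} gives $R(\comp)\leq\Phi/\lr+6\lr KT$.

For the complexity, $\omega_t$ and $p_t$ involve $\xi_t(c,x,\circ)$ only for $x\in\cG_t(c)$, so the subroutine calls are those in the statement. Each $\cG_t(c)$ is non-empty, so the remaining work is $\mathcal{O}(K)$ operations per call and $\mathcal{O}(K)$ stored numbers per instance. Both are absorbed, since one answer of \query\ already consists of $K$ numbers.
\end{proof}

\section{A Smaller Meta-Algorithm}\label{sec:fewer}

Define:
\[
Z_t:=\sum_{a\in\cA}\max_{c\in\cC}\omega_t(c,a)\geq1
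\]
The proofs of Lemmas \ref{lem:policy} and \ref{lem:toll} show how the mass $\beta_t$ is divided. Adding $\delta_t$ takes mass $Z_t-1$, and the $\kappa_t$ part of the toll charges the raw policy exactly this much more than it charges the comparator. The $\kappa'_t$ part pays only for the uniform second stage, so those two components can be deleted together. Scaling the update by $1/Z_t$ then makes the threshold $\gamma_t$ unnecessary as well.

Accordingly, \fewer\ is obtained from \few\ by redefining:
\[
\pi_t(c,x,a):=\frac{\xi_t(c,x,a)+\delta_t(c,a)}{Z_t}
\]
\[
\lambda_t(c,x,a):=\frac{\ind{(c,x)=(c_t,x_t)}\hat\ell_t(a)+\ind{c=\kappa_t(a)}\mu_t(c,x)}{Z_t}
\]
Here $\hat\ell_t(a):=\ind{a=a_t}\ell_t(a_t)/p_t(a_t)$ with bandit feedback, and $\hat\ell_t:=\ell_t$ with full information. The base algorithm now receives only non-negative losses. Theorems \ref{thm:fewer} and \ref{thm:batch} are proved in Appendices \ref{pf:fewer} and \ref{pf:batch}.

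\begin{thebibliography}{99}

\bibitem{ACFS} P.~Auer, N.~Cesa-Bianchi, Y.~Freund and R.~E.~Schapire. The nonstochastic multiarmed bandit problem. \emph{SIAM Journal on Computing}, 32(1):48--77, 2002.

\bibitem{BLRWW} Y.~Bechavod, K.~Ligett, A.~Roth, B.~Waggoner and Z.~S.~Wu. Equal opportunity in online classification with partial feedback. arXiv:1902.02242, 2019.

\bibitem{CCG} N.~Cesa-Bianchi, A.~Conconi and C.~Gentile. On the generalization ability of on-line learning algorithms. \emph{IEEE Transactions on Information Theory}, 50(9):2050--2057, 2004.

\bibitem{CO} A.~Cutkosky and F.~Orabona. Black-box reductions for parameter-free online learning in Banach spaces. arXiv:1802.06293, 2018.

\bibitem{FS} Y.~Freund and R.~E.~Schapire. A decision-theoretic generalization of on-line learning and an application to boosting. \emph{Journal of Computer and System Sciences}, 55(1):119--139, 1997.

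\bibitem{IWK} I.~Issa, A.~B.~Wagner and S.~Kamath. An operational approach to information leakage. arXiv:1807.07878, 2018.

\bibitem{KNVM} T.~Koc\'ak, G.~Neu, M.~Valko and R.~Munos. Efficient learning by implicit exploration in bandit problems with side observations. \emph{Advances in Neural Information Processing Systems}, 2014.

\bibitem{MS} A.~Makur and J.~Singh. Doeblin coefficients and related measures. arXiv:2309.08475, 2023.

\bibitem{Mh} Z.~Mhammedi. Efficient projection-free online convex optimization with membership oracle. arXiv:2111.05818, 2021.

\bibitem{PHM} S.~Pasteris, C.~Hicks and V.~Mavroudis. Fairness with exponential weights. arXiv:2411.04295, 2024.

\bibitem{PHM25} S.~Pasteris et al. Statistical parity with exponential weights. \emph{Advances in Neural Information Processing Systems}, 2025.

\bibitem{XWJZY} G.~Xue, F.~Wang, F.~Jiang, Z.~Zhao and Y.~Yu. Optimal learning in fairness-aware contextual bandits. arXiv:2611.00979, 2026.

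\end{thebibliography}

\appendix

\section{Additional Related Work}\label{sec:related}

The problem, the algorithm \few\ and Theorem \ref{thm:main} (with constant $8$ in place of $6$) are due to \cite{PHM}. So is the idea of charging the repair to the instances. The conclusions of our Lemma \ref{lem:policy} are their Lemmas C.3 and C.4. The toll is the constraint part of their pseudo-gradient, and its value at the raw policy is computed within their sub-gradient proof. The two per-trial inequalities that end our regret argument correspond to their Lemmas C.11 and C.12. Our contribution to Theorem \ref{thm:main} is the direct route to these statements. Lemma \ref{lem:hedge} and the importance-weighting calculation in Equation \eqref{eq:exp4} are standard \cite{FS,ACFS}. The deduction of Theorem \ref{thm:batch} from Theorem \ref{thm:fewer} follows \cite{PHM} in combining a grid of learning rates with the online-to-batch conversion of \cite{CCG}.

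In online convex optimisation, the work \cite{CO} played a feasible correction of an unconstrained learner's point and penalised that learner by the size of the correction. The work \cite{Mh} made the correction a rescaling. Both \few\ and \fewer\ are in this spirit. The normaliser $Z_t$ is the exponential of the maximal leakage \cite{IWK} from the group to the raw action, also known as the max-Doeblin coefficient \cite{MS}. In \fewer\ the observed loss is divided by $q_t(a_t)+\delta_t(c_t,a_t)$, which has the form of the implicit exploration estimator of \cite{KNVM}.

Other per-trial fairness constraints have been studied under stochastic assumptions. For example, \cite{BLRWW} treated approximate equal opportunity with partial feedback, and \cite{XWJZY} treated Lipschitz individual fairness with linear rewards. Neither covers the adversarial problem considered here.

\section{Proofs}\label{sec:proofs}

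The first three subsections complete the proof of Theorem \ref{thm:main}. The last two concern \fewer.

\subsection{Lemma \ref{lem:policy}}\label{pf:policy}

Let $u(a):=\max_c\omega_t(c,a)$ and $Z_t:=\sum_a u(a)$. The rates of each group sum to one, so for every $c$:
\begin{equation}\label{eq:mass}
\sum_{a\in\cA}\delta_t(c,a)=Z_t-1
\end{equation}
This sum is at most $\beta_t$, as $\omega_t(c,a)\geq\omega_t(\kappa'_t(a),a)$. Hence $\sum_a\psi_t(c,x,a)=Z_t/(1+\beta_t)$ for all $(c,x)$, and:
\[
(1+\beta_t)\pi_t(c,x,a)=\xi_t(c,x,a)+\delta_t(c,a)+\epsilon
\qquad\text{where}\qquad
\epsilon:=\frac{1+\beta_t-Z_t}{K}\geq0
\]
Since $\delta_t\geq0$ we get $(1+\beta_t)\pi_t\geq\xi_t\geq0$. By its definition $\pi_t(c,x,\circ)$ sums to one, so $\pi_t$ is a policy. Averaging the display over $x\sim\mu_t(c,\circ)$ gives $u(a)+\epsilon$, which does not involve $c$. \qed

\subsection{Lemma \ref{lem:toll}}\label{pf:toll}

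For any policy $\pi$ and any $\theta\in\cE(\pi)$, Equation \eqref{eq:rep} gives:
\begin{equation}\label{eq:toll}
\theta\cdot\tau_t=\sum_{c,x,a}\mu_t(c,x)\pi(c,x,a)s_t(c,a)=\sum_{a\in\cA}\big(\pi^{\mu_t}(\kappa_t(a),a)-\pi^{\mu_t}(\kappa'_t(a),a)\big)
\end{equation}
For $(\pi,\theta)=(\xi_t,\vt_t)$ this is the definition of $\beta_t$. For $(\pi,\theta)=(\comp,\vt^*)$ every term is zero by parity. Each $\tau_t(c,e)$ is an average of numbers in $\{-1,0,1\}$, so $|\tau_t|\leq1$. It vanishes unless $c$ is one of the at most $2K$ groups $\kappa_t(a),\kappa'_t(a)$, so $\vt_t\cdot\tau_t^2\leq2K$. \qed

\subsection{Lemma \ref{lem:hedge}}\label{pf:hedge}

Let $z_t(c):=\sum_e\vt_t(c,e)\exp(-\lr\nu_t(c,e))$ and $\Phi_t:=\sum_{c,e}\vt^*(c,e)\ln(\vt^*(c,e)/\vt_t(c,e))$. Since $\ln z\leq z-1$, and $\exp(-v)\leq1-v+v^2$ for $v\geq-1$, we have:
\[
\Phi_{t+1}-\Phi_t=\lr\,\vt^*\cdot\nu_t+\sum_{c\in\cC}\ln z_t(c)\leq\lr\,(\vt^*-\vt_t)\cdot\nu_t+\lr^2\,\vt_t\cdot\nu_t^2
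\]
Sum over $t$, noting that $\Phi_1=\Phi$ and that $\Phi_{T+1}$, a sum of relative entropies, is non-negative. For the last claim use $\exp(-v)\leq1-v+v^2/2$ for $v\geq0$ instead. \qed

\subsection{Theorem \ref{thm:fewer}}\label{pf:fewer}

By Equation \eqref{eq:mass}, $\pi_t$ is a policy. Its rates are $\max_{c'}\omega_t(c',a)/Z_t$ in every group, so it is fair. The time and space bounds follow as in Section \ref{sec:results}. Equation \eqref{eq:update} now holds with $\nu_t:=(y_t+\tau_t)/Z_t\geq0$, where we redefine:
\[
y_t(c,e):=\ind{c=c_t}\hat\ell_t(e(x_t))
\qquad;\qquad
\tau_t(c,e):=\sum_{x\in\cX}\mu_t(c,x)\ind{c=\kappa_t(e(x))}\in[0,1]
\]
Equation \eqref{eq:toll} holds without its $\kappa'_t$ terms, so $\vt_t\cdot\tau_t=Z_t$ and $\vt^*\cdot\tau_t=1$. The function $Z_tp_t-q_t$ is non-negative and sums to $Z_t-1$, so $Z_t\,p_t\cdot\ell_t\leq q_t\cdot\ell_t+Z_t-1$. We also have:
\[
\E_t[\vt_t\cdot y_t]=q_t\cdot\ell_t
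\quad;\quad
\E_t[\vt^*\cdot y_t]\leq\tilde p_t\cdot\ell_t
\quad;\quad
\E_t[\vt_t\cdot y_t^2]\leq VZ_t
\]
With bandit feedback these follow from $q_t\leq Z_tp_t$ as in Equation \eqref{eq:exp4}. With full information they follow from Equation \eqref{eq:rep} and $q_t\cdot\ell_t^2\leq1\leq Z_t$. Using $Z_t\geq1$ and $(y_t+\tau_t)^2\leq y_t^2+2y_t+\tau_t$, we conclude that:
\begin{gather*}
\E_t[(\vt_t-\vt^*)\cdot\nu_t]\geq\frac{q_t\cdot\ell_t+Z_t-1-\tilde p_t\cdot\ell_t}{Z_t}\geq(p_t-\tilde p_t)\cdot\ell_t\\
\E_t[\vt_t\cdot\nu_t^2]\leq\frac{VZ_t+2+Z_t}{Z_t^2}\leq V+3
\end{gather*}
Taking expectations in the non-negative case of Lemma \ref{lem:hedge} gives the bound. \qed

\subsection{Theorem \ref{thm:batch}}\label{pf:batch}

Run full-information copies of \fewer\ over the sample, with $\mu_t:=\mu$ and learning rates $2^j/\sqrt T$ for $0\leq j<J$. On trial $t$ let $\bar\pi_t$ be the mixture of their policies under exponential weights, with uniform prior and rate $\sqrt{2\ln(J)/T}$, each copy being charged its own $p_t\cdot\ell_t\in[0,1]$. Output $\pi:=\frac1T\sum_t\bar\pi_t$, which is fair because $\cF(\mu)$ is convex.

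Let $\Phi':=\max\{1,\Phi\}$. We may assume that $\Phi'\leq T$, as otherwise the bound exceeds one. Then some $j<J$ has $\sqrt{\Phi'}\leq2^j\leq2\sqrt{\Phi'}$, and by Theorem \ref{thm:fewer} that copy has regret at most $5\sqrt{\Phi'T}$ on every sample. The proof of Lemma \ref{lem:hedge} works for any finite set of experts. Applied to a single instance whose experts are the $J$ copies, it shows that mixing adds at most $\sqrt{2T\ln J}$ to the regret. Finally, $\bar\pi_t$ depends only on the first $t-1$ samples, so its expected regret on sample $t$ equals its expected generalisation regret. Averaging over $t$ gives the bound. \qed

\end{document}
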